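# Pointwise Convergence without a Computable Rate in Games with Non-negative Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dong and Wang showed that in games with non-negative weighted regret, optimistic mirror descent (OMD) visits an $\epsilon$-approximate Nash equilibrium within $O(1/\epsilon^2)$ rounds, and converges to a single equilibrium when there are finitely many. We show that the second guarantee admits no computable rate, even one that depends on the whole payoff matrix.

From any two-counter machine we construct a symmetric two-player game with rational payoffs, non-negative regret and exactly two Nash equilibria. Let both players run Euclidean OMD from the uniform strategy, with any common constant learning rate allowed by the convergence theorem. Play converges to one equilibrium if the machine runs forever, and to the other if it halts. Hence the selected equilibrium is undecidable, and no computable function bounds the last round that fails to be a $10^{-6}$-approximate equilibrium.

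Two equilibria are necessary for this. In two-player games with non-negative weighted regret and a unique equilibrium, the same algorithm stays within distance $\epsilon$ of it after $2^{\mathrm{poly}(L)}\log(2/\epsilon)$ rounds, where $L$ is the input length.

## 1 Introduction

Once learning is known to converge in a class of games, the next question is how long the players must wait. In zero-sum games the answer is well understood. The last iterate of optimistic gradient descent has equilibrium gap $O(1/\sqrt T)$ [COZ22], and it converges linearly with a constant that depends on the payoff matrix [WLZL21]. Instance-dependent linear rates were recently proved for optimistic follow the regularized leader (OFTRL) in harmonic games that satisfy a regularity condition [LBA+26].

Zhou, Dong and Wang [ZDW25] placed two-player zero-sum games and harmonic games in one class, the games with non-negative weighted regret. They proved that some iterate of OMD among the first $O(1/\epsilon^2)$ is an $\epsilon$-approximate equilibrium. They also proved that the whole sequence converges if the game has finitely many equilibria, but gave no rate for this. The results above suggest that a rate should exist, perhaps in terms of the distance between equilibria or a condition number of the game.

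We show that no computable quantity can play this role. In our games the iterates contract geometrically toward an equilibrium $p$, while their vanishing displacement from $p$ simulates a counter machine. If the machine halts, play leaves $p$ and converges to a distant equilibrium $q$. The games have two players, need no weights, and have no other equilibria. We complement this with a singly exponential bound for two-player games with one equilibrium.

**Table 1: Guarantees for Euclidean OMD.**

| | Games | Time after which all iterates are good |
|---|---|---|
| [COZ22] | Monotone | $O(1/\epsilon^2)$ for gap $\epsilon$ |
| [ZDW25] | Non-negative weighted regret, finitely many equilibria | Finite |
| Theorem 5.3 | Non-negative weighted regret, two players, one equilibrium | $2^{\mathrm{poly}(L)}\log(2/\epsilon)$ for distance $\epsilon$ |
| Corollary 5.2 | Non-negative regret, two players, two equilibria | No computable bound for gap $10^{-6}$ or distance $1/4$ |

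## 2 Related Works

**Games with non-negative regret.** Anagnostides et al. [APFS22] introduced the unweighted class and proved the best-iterate bound. Legacci et al. [LMP+24] studied asymptotic convergence in harmonic games. Non-negative regret is dual to the Minty condition, under which an approximate equilibrium can be found in time polynomial in the dimension and $\log(1/\epsilon)$ [AFSZ25]. The difficulty we exhibit therefore lies in predicting the dynamics. Indeed, our construction outputs both equilibria.

**Slow last-iterate convergence.** Cai et al. [CFG+24] showed that a class of algorithms including optimistic multiplicative weights can be delayed arbitrarily long in $2\times2$ zero-sum games. See also [LBP+26]. There the delay is governed by a small payoff parameter, which excludes rates that depend only on the dimension. Our lower bound excludes computable instance-dependent rates as well, and it concerns an algorithm that is fast in zero-sum games.

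**Computation by dynamical systems.** The closest work is by Andrade, Frongillo and Piliouras [AFP22]. They proved that continuous-time replicator dynamics in general matrix games is Turing complete, and simulated bounded computations in discrete time. Undecidability and non-computability are also known for saturated linear systems [BBKT01], Skorokhod problems [GK10], basins of attraction [GZ23] and stability of polynomial vector fields [Kor26].

We borrow two standard devices from this literature: reduction from counter machines, and registers that are alternately held and updated under a clock [Bra95]. The new task is to run an unbounded computation in a game where convergence is guaranteed, a quadratic potential decreases in every round, and only two equilibria exist.

## 3 Preliminaries

**Notation.** We write $x(a)$ for the probability of action $a$, $[y]_+=\max(y,0)$, and $[\mathcal E]$ for the indicator of a statement $\mathcal E$. An unmarked norm is Euclidean, and $\Pi$ is Euclidean projection onto the simplex.

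### 3.1 Games and Solution Concepts

We consider two-player games with at most $d$ actions per player and payoffs in $[-1,1]$. At a profile $x=(x_1,x_2)$, the vector $v_i(x)$ lists the expected payoffs of player $i$'s actions. The *symmetric game* $B$ has $v_1(x)=Bx_2$ and $v_2(x)=Bx_1$. A profile is an *$\epsilon$-approximate Nash equilibrium* if no player gains more than $\epsilon$ by deviating.

**Definition 3.1** ([APFS22, ZDW25]). A game has *non-negative weighted regret* with weights $m_1,m_2>0$ if every finite sequence of profiles satisfies
$$\sum_i m_i\max_{y_i}\sum_t\langle v_i(x^t),y_i-x_i^t\rangle\ge0 .$$
It has *non-negative regret* if this holds with $m_1=m_2=1$.

### 3.2 Counter Machines

A two-counter machine has states $1,\dots,N$, with $N\ge2$, and two counters with values in $\{0,1,2,\dots\}$. It starts in state 1 with both counters zero.

A *case* is a triple $\iota=(\ell,e_1,e_2)$. Here $\ell$ is a state, and $e_l$ is $+1$ if counter $l$ is zero and $-1$ otherwise. For each case the program specifies a next state $\ell'$ and increments $o_1,o_2\in\{-1,0,1\}$, never decrementing a zero counter. State $N$ is absorbing, and the machine *halts* if it reaches it. Halting is undecidable [Min67].

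## 4 No-regret Learning

With the regularizer $\frac12\|x_i\|^2$, OMD starts from uniform $x_i^0=g_i^0$ and performs two *half-steps* per round:
$$x_i^{t}=\Pi\big(g_i^{t-1}+\eta v_i(x^{t-1})\big),\qquad g_i^{t}=\Pi\big(g_i^{t-1}+\eta v_i(x^{t})\big).\tag{1}$$
For this regularizer, the learning-rate condition of [ZDW25] reads
$$0<\eta\le\frac1{4d}\sqrt{\min_i m_i/\max_i m_i}.\tag{2}$$

The next lemma collects known facts [Pop80, AFSZ25, ZDW25]. Appendix A proves them in the form we need. Let $\|x\|_m^2=\sum_im_i\|x_i\|^2$.

**Lemma 4.1.** *Suppose the game has non-negative weighted regret and (2) holds.*

1. *Some profile $q$ satisfies $\sum_im_i\langle v_i(x),q_i-x_i\rangle\ge0$ for all $x$. Every such $q$ is a Nash equilibrium.*
2. *For every such $q$, the potential $\Theta_t=\|g^t-q\|_m^2+\frac14\|g^t-x^t\|_m^2$ satisfies*
$$\Theta_t\le\Theta_{t-1}-\tfrac14\big(\|g^t-x^t\|_m^2+\|x^t-g^{t-1}\|_m^2\big).$$
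3. *If there are finitely many equilibria, then $x^t$ converges to one of them.*

## 5 Convergence Time in Games with Non-negative Regret

In a symmetric game the two players have identical iterates, and we drop the player index.

**Theorem 5.1.** *There is an algorithm that maps each two-counter machine $\mathcal M$ to a rational matrix $B\in[-1,1]^{d\times d}$ and strategies $p,q$ with $\|p-q\|_1\ge1$, such that*

- *the symmetric game $B$ has non-negative regret;*
- *its only Nash equilibria, symmetric or not, are $(p,p)$ and $(q,q)$.*

*If both players run (1) from the uniform strategy with the same $\eta\in(0,\frac1{4d}]$, then:*

**(a)** *If $\mathcal M$ has not halted after $k$ steps, then $\|x^t-p\|_1\le4e^{-\eta t/16}$ for all $t\le8^k$. In particular, $x^t\to p$ if $\mathcal M$ never halts.*

**(b)** *If $\mathcal M$ halts, then $x^t\to q$.*

The number of actions depends on $\mathcal M$. The game does not depend on $\eta$, so a smaller learning rate does not help.

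**Corollary 5.2.** *Consider rational symmetric games $B$ with non-negative regret and exactly two equilibria, and run (1) from the uniform strategy with $\eta=\frac1{4d}$. It is undecidable which equilibrium is the limit. Moreover, no algorithm computes from every such $B$ a number $T$ with either of the following properties:*

- *every $x^t$ with $t\ge T$ is within $\ell_1$-distance $1/4$ of the limit;*
- *every $(x^t,x^t)$ with $t\ge T$ is a $10^{-6}$-approximate Nash equilibrium.*

Thus the first $10^{-6}$-approximate equilibrium appears within $\mathrm{poly}(d)$ rounds [ZDW25], but the last round that is not one cannot be bounded by any computable function of the input length. One equilibrium is not enough for this behavior.

**Theorem 5.3.** *Let a rational two-player game have non-negative weighted regret and a unique Nash equilibrium $q$. Let $\eta$ be rational and satisfy (2), and let $L$ be the bit length of the game and $\eta$. Then for every $\epsilon\in(0,1)$, the iterates (1) satisfy $\|x^t-q\|\le\epsilon$ for all $t\ge2^{\mathrm{poly}(L)}\log(2/\epsilon)$.*

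The proof of Theorem 5.3 follows the error-bound method of [Tse95, WLZL21].

## 6 The Construction

We first simulate the machine by registers that only increase, move at bounded speed and tolerate bounded errors. We then embed these registers in a game.

### 6.1 Registers

The set $J$ of 14 registers consists of a clock, a flag, and three banks $z[\beta]=(U^\beta,Q^\beta,C_1^\beta,C_2^\beta)$ indexed by $\beta\in\mathbb Z_3$. For a case $\iota$ and a bank content $(U,Q,C_1,C_2)$, let
$$\begin{aligned}\mathrm{test}_\iota&=\min\{4-|Q-U-10\ell|,\ e_1(4C_1-3U),\ e_2(4C_2-3U)\},\\ \mathrm{next}_\iota&=(8U,\ 8U+10\ell',\ 2^{3-o_1}C_1,\ 2^{3-o_2}C_2).\end{aligned}$$
The window of bank $\beta$ is
$$\mathrm{win}_\beta=\min\{z_{\rm clk}-8U^{\beta+1},\ 2U^{\beta-1}-z_{\rm clk}\}.$$
Each register has a *drive*. We set $D_{\rm clk}=1$ and
$$\begin{aligned}D_j&=\min\Big\{\mathrm{win}_\beta,\ \max_\iota\min\{\mathrm{test}_\iota(z[\beta-1]),\ \mathrm{next}_\iota(z[\beta-1])_j-z_j\}\Big\}\quad(j\text{ in bank }\beta),\\ D_{\rm flag}&=\max_\beta\min\{\mathrm{win}_\beta,\ Q^{\beta-1}-U^{\beta-1}-10N+5\}.\end{aligned}$$
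The speed $c_j$ is 100 for bank registers, and 1 for the clock and the flag.

Let $W_k=1000N\cdot8^k$. The initial content $z^0$ is
$$z[0]=(W_0,W_0+10,W_0,W_0),\quad z[1]=0,\quad z[2]=(W_0/8,0,0,0),\quad z_{\rm clk}=W_0/2,\quad z_{\rm flag}=0.$$

**Definition 6.1.** A *run* is a Lipschitz curve $z:[0,\infty)\to\mathbb R^J$ with $\|z(0)-z^0\|_\infty\le1$ such that, almost everywhere,
$$0\le\dot z_j\le2c_j,\qquad \dot z_j=0\ \text{ if }D_j(z)\le-1,\qquad \dot z_j\ge c_j/2\ \text{ if }D_j(z)\ge1 .$$

**Lemma 6.2.** *If $\mathcal M$ has not halted after $k$ steps, then every run has $z_{\rm flag}\le1$ up to time $8^k$. If $\mathcal M$ halts, then $z_{\rm flag}\to\infty$ in every run.*

### 6.2 Gates

We compute the drives by a network of gates $1,\dots,K$. Gate $i$ has a rational affine form $I_i$ in the registers and the outputs of earlier gates. Its exact input is
$$\bar I_i(z)=I_i\big(z,[\bar I_1(z)]_+,\dots,[\bar I_{i-1}(z)]_+\big).$$
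We build the network from the identities $\max(a,b)=a+[b-a]_+$ and $\min(a,b)=a-[a-b]_+$. Each time, we order $a,b$ so that the bracketed expression is non-positive at $z^0$.

For each register $j\ne\mathrm{clk}$ we add a *speed gate* $i(j)$ with exact input $\min(1,2D_j)$. We also add an *output gate* with exact input $\min(1,z_{\rm flag}-2)$. All windows are negative at $z^0$, so
$$\bar I_i(z^0)\le0\quad\text{for all }i.\tag{3}$$

### 6.3 The Game

Let $\theta=1/200$, let $1/\delta$ be a large odd integer, and let $n=\delta^{-4}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the network and $z^0$, and are computable from them. The proofs impose finitely many smallness conditions on $\delta$ in terms of these constants. Hence a suitable $\delta$ is computable from $\mathcal M$.

The actions are:

- a *reservoir* $r_l$, for $l\in\mathbb Z_n$;
- 16 *cells* $(b_j,f_j)$, for $j\in J\cup\{0,u\}$;
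- gate actions $y_1,\dots,y_K$, including the output gate $y_{\rm out}$;
- three further actions $h,w,s$.

Set $z_0^0=0$, $z_u^0=1$ and $p_j=\theta+\delta z_j^0$. The strategy $p$ gives mass $p_j$ to $b_j$ and spreads the remainder, which is at least $0.9$, uniformly over the reservoir. The strategy $q$ is uniform on $\{b_u,h,s\}$.

Define the affine functions
$$\sigma_j=p_j-x(b_j),\qquad F_j=\sigma_j-x(f_j),\qquad Z_j=F_j-F_0,\qquad \xi=\frac2n\Big(\sum_jF_j-\sum_ix(y_i)\Big).$$
Up to a common decaying factor, $Z_j$ will represent register $j$ and $Z_u$ will represent the number 1. Accordingly, $I_i(x)$ denotes the form $I_i$ with $Z_j$ in place of $z_j$, with $x(y_{i'})$ in place of the output of gate $i'$, and with its constant term multiplied by $Z_u$.

Let $V_{\rm clk}=Z_u$, let $V_0=V_u=0$, and let $V_j=c_jx(y_{i(j)})$ for the other registers. With $\delta'=\delta-2/n$, put
$$\begin{aligned}P_{b_j}&=x(f_j)-[j=u]\,\delta'x(h), & P_{f_j}&=2F_j-P_{b_j}-V_j/n+2\xi,\\ P_{y_i}&=-2x(y_i)+\delta\big(I_i(x)-x(y_i)\big)+\xi,\quad & P_h&=\delta\big(2x(y_{\rm out})-Z_u\big)+\xi,\\ P_{r_l}&=x(r_{l+1})-x(r_{l-1}), & P_w&=x(h)-\textstyle\sum_j\sigma_j .\end{aligned}$$
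Let $P(a,c)$ be the value of $P_a$ at the pure strategy $c$. Define column shifts
$$\phi(r_l)=\phi(b_j)=0,\qquad\phi(f_j)=\phi(y_i)=3\theta,\qquad\phi(w)=2,\qquad\phi(h)=P(h,h)=O(\delta^2).$$
Finally, let $A(s,s)=0$, and for $a,c\ne s$ let
$$\begin{aligned}A(a,c)&=P(a,c)-\phi(c),\\ A(s,c)&=-A(b_u,c)-A(h,c),\\ A(a,s)&=-A(s,a)-[a\notin\{b_u,h\}].\end{aligned}$$
All entries of $A$ lie in $[-6,6]$. The game is $B=A/8$.

**Lemma 6.3.** *We have $q^\top A=0$, and $S=-(A+A^\top)$ is entrywise non-negative. The game has non-negative regret, and its only equilibria are $(p,p)$ and $(q,q)$.*

The construction works as follows. In time $\tau=\eta t/8$, each cell has a slow mode that decays like $e^{-\tau}$ and a fast mode $F_j$ that decays like $e^{-2\tau}$. The fast modes carry the computation. The slow modes keep the cells away from the boundary and keep $s$ and $w$ unplayed. The row and column of $s$ can therefore enforce non-negative regret without disturbing the computation. The reservoir makes the projection's effect on the gates small, and this effect cancels exactly in the differences $Z_j$.

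If the machine halts, some mass accumulates on $h$ and does not decay. Eventually it brings $\Theta_t$ below its value at $p$, which rules out convergence to $p$. Appendices D and E prove this.

## 7 Conclusion and Future Directions

The pointwise convergence theorem for games with non-negative weighted regret cannot be given a computable rate. For Euclidean OMD with two players, the worst-case convergence time passes from at most singly exponential to uncomputable when a second equilibrium is allowed.

Our games rely on exact payoff ties and identical learners. We do not claim that the simulation survives corruption or perturbed payoffs. The games are also not harmonic, since they have no fully mixed equilibrium. We leave open whether the same lower bound holds for multiplayer harmonic games with finitely many equilibria, for OFTRL, or for a fixed number of actions.

## A Upper Bounds

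**Proof of Lemma 4.1.** Apply Definition 3.1 to sequences of pure profiles. By continuity, every distribution over pure profiles $a$ satisfies
$$\max_q\mathbb E\sum_im_i\langle v_i(a),q_i-a_i\rangle\ge0.$$
The minimax theorem gives one $q$ that works for all $a$, and multilinearity extends this to mixed profiles. Taking $x=(x_i,q_{-i})$ shows that $q$ is an equilibrium. This proves part 1.

Let $\alpha_t=\|g^t-x^t\|_m$, $\beta_t=\|x^t-g^{t-1}\|_m$ and $v^t=v(x^t)$. The two projections give
$$\begin{aligned}2\eta\langle v^t,q-g^t\rangle_m&\le\|q-g^{t-1}\|_m^2-\|q-g^t\|_m^2-\|g^t-g^{t-1}\|_m^2,\\ 2\eta\langle v^{t-1},g^t-x^t\rangle_m&\le\|g^t-g^{t-1}\|_m^2-\alpha_t^2-\beta_t^2 .\end{aligned}$$
By (2), $\eta v$ is $\frac14$-Lipschitz in $\|\cdot\|_m$. Hence
$$2\eta\langle v^t-v^{t-1},g^t-x^t\rangle_m\le\tfrac12(\beta_t+\alpha_{t-1})\alpha_t\le\tfrac14(\beta_t^2+\alpha_{t-1}^2+2\alpha_t^2).$$
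The three left sides add up to $2\eta\langle v^t,q-x^t\rangle_m\ge0$, which proves part 2.

Let $\mathrm{res}(x)=x-\Pi(x+v(x))$, projecting each player separately. Its zeros are the equilibria. By (1),
$$g^t=\Pi\big(g^t+v^t+(g^{t-1}-g^t)/\eta\big),$$
so non-expansiveness gives
$$\|\mathrm{res}(g^t)\|_m\le2(\alpha_t+\beta_t)/\eta.\tag{4}$$
By part 2, $\alpha_t,\beta_t\to0$. Thus every limit point is an equilibrium, and the distance between consecutive iterates tends to zero. The set of limit points is therefore connected, which proves part 3. ∎

**Proof of Theorem 5.3.** By uniqueness, $q$ is the profile in Lemma 4.1. Fix the supports of $\Pi(x+v(x))$ and the signs of the coordinates of $\mathrm{res}(x)$. These choices cover the strategy space by polytopes of description length $\mathrm{poly}(L)$. On each of them, $\|\mathrm{res}\|_1$ is an affine function of description length $\mathrm{poly}(L)$.

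At a vertex other than $q$, this function is positive and hence at least $2^{-\mathrm{poly}(L)}$. Since $\|x-q\|_1$ is convex and at most 4,
$$\|x-q\|_1\le2^{\mathrm{poly}(L)}\|\mathrm{res}(x)\|_1\quad\text{for all }x.$$
Normalize $\min_im_i=1$, so that $\max_im_i\le\eta^{-2}$ by (2). Then (4) and Lemma 4.1 give
$$\Theta_t\le2^{\mathrm{poly}(L)}(\Theta_{t-1}-\Theta_t).$$
The theorem follows because $\Theta_0\le4\eta^{-2}$ and $\|x^t-q\|\le3\sqrt{\Theta_t}$. ∎

## B Analysis of the Registers

**Proof of Lemma 6.2.** Suppose that after $k$ steps the machine has state $\ell_k$ and counters $\gamma_1,\gamma_2$. We say that a bank *codes step $k$* if $|Q-U-10\ell_k|\le2$ and each of
$$U/W_k,\qquad2^{\gamma_1}C_1/W_k,\qquad2^{\gamma_2}C_2/W_k$$
differs from 1 by at most $W_0^{-1}\sum_{i=0}^k4^{-i}<0.01$. For such a bank, $\mathrm{test}_\iota\ge1$ for the machine's current case, and $\mathrm{test}_\iota\le-1$ for every other case. Initially bank 0 codes step 0.

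Epoch 0 starts at time 0, and epoch $k$ ends when the clock reaches $4W_k$. During epoch $k$ the clock lies in $[W_k/2-1,4W_k]$. We show by induction that in epoch $k$ only bank $k+1$ changes, and that it ends up coding step $k+1$.

At the start of the epoch, $U^k$ is within 1% of $W_k$ and $U^{k-1}$ is within 1% of $W_k/8$. As long as banks $k$ and $k-1$ are unchanged,
$$\mathrm{win}_k\le0.26W_k-W_k/2+1<-1,\qquad\mathrm{win}_{k-1}\le4W_k-7.9W_k<-1 .$$
These inequalities are strict, so by continuity both banks stay fixed throughout the epoch.

Bank $k+1$ therefore has a fixed target $\mathrm{next}_\iota(z[k])$, where $\iota$ is the current case. Its entries start below the target. Indeed, the bank either has its initial content or codes step $k-2$, and the nominal values $W_k$ and $2^{-\gamma_l}W_k$ grow by a factor of at least 4 per step. No entry can exceed its target by more than 1, because its drive would then be at most $-1$.

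While the clock is in $[1.25W_k,1.75W_k]$, we have $\mathrm{win}_{k+1}\ge1$. This lasts at least $W_k/4$ time units, during which any entry at least 1 below its target has speed at least 50. Entries start at $-1$ or above, and targets are at most $9W_k$. So every entry ends within 1 of its target. The new nominal values are at least $4^{k+1}W_0$, and hence the bank codes step $k+1$.

If $\ell_k\ne N$, then $D_{\rm flag}\le-1$ throughout epochs $0,\dots,k$. These last at least $(4W_k-W_0/2-1)/2\ge8^k$ time units. If $\ell_k=N$, then $D_{\rm flag}\ge1$ whenever $\mathrm{win}_{k+1}\ge1$ in epoch $k$, so the flag gains at least $W_k/8$. The same holds in every later epoch. ∎

## C Regret and Equilibria of the Game

**Proof of Lemma 6.3.** Call the actions $f_j,y_i,w$ *active*, and the actions $r_l,b_j,h$ *passive*. For $a,c\ne s$,
$$S(a,c)=\phi(a)+\phi(c)-P(a,c)-P(c,a).$$

*Pairs with an active action.* Up to errors $O(\delta)$,
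$$\begin{aligned}P(f_j,c)&=2\theta-2[c=b_j]-3[c=f_j],&P(b_j,c)&=[c=f_j],\\ P(y_i,c)&=-2[c=y_i],&P(h,c)&=0.\end{aligned}$$
Also $P(w,c)\le1$, and $P(r_l,c)=0$ for $c$ outside the reservoir. It follows that $S(a,c)\ge\theta/2$ whenever $a$ is active and $c\neq s$.

*Passive pairs.* On the actions $r_l,b_j$, the matrix $A$ is skew-symmetric. For passive $c$,
$$P(h,c)-P(h,h)=\delta[c=b_u]-\delta[c=b_0]-\tfrac2n[c\text{ is some }b_j].$$
Hence $S(h,c)\ge0$, with equality for $c\in\{h,b_u\}$.

*Pairs with $s$.* By definition, $S(a,s)=[a\notin\{b_u,h,s\}]$.

Thus $S\ge0$. Let $\gamma=\delta'+\phi(h)>0$. On $(b_u,h,s)$, the matrix $A$ equals
$$\gamma\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.\tag{5}$$
Together with the definition of row $s$, this gives $q^\top A=0$. Therefore
$$(q-x_1)^\top Ax_2+(q-x_2)^\top Ax_1=x_1^\top Sx_2\ge0.\tag{6}$$
Summing (6) over a sequence of profiles proves non-negative regret. Since $Ap=0$, $Aq=-Sq\le0$ and $q^\top Aq=0$, both $(p,p)$ and $(q,q)$ are equilibria.

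Now let $(x_1,x_2)$ be any equilibrium. Each player can secure 0 by playing $q$, and the two payoffs add up to $-x_1^\top Sx_2\le0$. So both payoffs vanish, and
$$Ax_1\le0,\qquad Ax_2\le0,\qquad x_1^\top Sx_2=0.$$
In particular, no active action is played.

Suppose $x_1(s)>0$. Then $x_2$ is supported on $\{b_u,h,s\}$, and (5) forces $x_2=q$. By the same argument, $x_1=q$. The case $x_2(s)>0$ is symmetric.

Otherwise each $x\in\{x_1,x_2\}$ is supported on passive actions. Let $\Lambda=x(h)+\sum_j|\sigma_j|$. Rows $f_j$ and $w$ of $Ax\le0$ give
$$\sigma_j\le O(\delta)\Lambda,\qquad x(h)-\sum_j\sigma_j\le O(\delta)\Lambda.$$
These imply $\Lambda\le O(\delta)\Lambda$, so $\Lambda=0$. The reservoir rows then give $x(r_{l+1})\le x(r_{l-1})$ for all $l$. As $n$ is odd, $x$ is uniform on the reservoir. Hence $x=p$. ∎

## D Analysis for OMD

Running (1) on $B$ is the same as running it on $A$ with one eighth of the learning rate. **From here on, $\eta$ denotes this smaller rate.** In particular, $\eta\le\frac1{32d}\le\delta^4$. By induction, all iterates are uniform on the reservoir.

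For such strategies, let $\Phi_a(x)=(Ax)_a-(Ax)_{r_1}$. This is an affine function of the $O(1)$ coordinates outside the reservoir, with coefficients $O(1)$. If $x(s)=0$, then
$$\Phi_a=P_a\quad(a\ne s),\qquad\Phi_s=3\sum_{c\ne s}\phi(c)x(c)-P_{b_u}-P_h.\tag{7}$$

### D.1 The First Rounds

Define a strategy $\hat x_\tau$ by
$$\hat x_\tau(b_j)=p_j(1-e^{-\tau})^2,\qquad\hat x_\tau(f_j)=2p_j(e^{-\tau}-e^{-2\tau}),$$
with the remaining mass spread uniformly over the reservoir. At $\hat x_\tau$ we have $F_j=p_je^{-2\tau}$ and $Z_j=\delta z_j^0e^{-2\tau}$. Let $t_0=\lfloor1/\eta\rfloor$.

**Lemma D.1.** *Outside the reservoir, $x^{t_0}$ and $g^{t_0}$ are within $O(\delta^4)$ of $\hat x_{\eta t_0}$. Both vanish on $h,w,s$, and on every $y_i$ with $\bar I_i(z^0)<0$.*

*Proof.* Suppose $g^{t-1}$ has reservoir mass at least $1/2$. Each half-step maps coordinate $a$ to $[g^{t-1}(a)+\eta(\Phi_a-\mu)]_+$, where $\mu$ makes the total mass 1.

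For a large constant $C$, the values $\mu=\pm C/n$ change the reservoir mass by $\mp C\eta$, which outweighs the change in all other coordinates. Hence $|\mu|\le C/n$. Outside the reservoir it follows that $x^t-g^{t-1}=O(\eta)$ and
$$g^t=[g^{t-1}+\eta\Phi(g^{t-1})]_++O(\eta\delta^4).$$

Along $\hat x_\tau$ with $\tau\le1$, the values $\Phi_{b_j}$ and $\Phi_{f_j}$ equal the $\tau$-derivatives of the corresponding coordinates, up to $O(\delta^4)$. By (3) and (7), and since $144\theta=0.72$,
$$\begin{aligned}\Phi_{y_i}&=\delta^2e^{-2\tau}\bar I_i(z^0)+O(\delta^4),&\Phi_h&=-\delta^2e^{-2\tau}+O(\delta^4),\\ \Phi_w&=-\textstyle\sum_jp_j(2e^{-\tau}-e^{-2\tau}),\quad&\Phi_s&=-(0.28+O(\delta))\,2\theta(e^{-\tau}-e^{-2\tau})+O(\delta^2).\end{aligned}$$
The last value is positive only for $\tau=O(\delta^2)$, and there it is $O(\delta^2)$.

So $\hat x_{\eta t}$ satisfies the same recursion as $g^t$, with errors that sum to $O(\delta^4)$ over $t\le t_0$. The initial discrepancy is $O(1/n)$, and the recursion is $(1+O(\eta))$-Lipschitz. By induction the discrepancy stays $O(\delta^4)$, which also keeps the reservoir mass above $1/2$.

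For $1/2\le\eta t\le1$, each action listed in the lemma has mass $O(\delta^4)$ and $\Phi_a-\mu\le-\Omega(\delta^2)$. Its mass therefore reaches zero before round $t_0$ and stays zero through that round. ∎

### D.2 A Scalar Recursion

For $\lambda\in\{1,2\}$, let
$$\kappa_\lambda=\tfrac12\big(1+\sqrt{1+4\lambda^2\eta^2}\big),\qquad\rho_\lambda=\kappa_\lambda-\lambda\eta=1-\lambda\eta+O(\eta^2).$$
These satisfy $\rho_\lambda(\kappa_\lambda+\lambda\eta)=\kappa_\lambda$.

**Lemma D.2.** *Write $\rho=\rho_\lambda$. Suppose that real sequences satisfy, for $t>t_0$,*
$$x^t=g^{t-1}+\eta(-\lambda x^{t-1}+\hat\psi^t),\qquad g^t=g^{t-1}+\eta(-\lambda x^t+\psi^t),$$
*with $g^{t_0}=O(1)$ and $g^{t_0}-x^{t_0}=O(\delta^4)$.*

1. *Both $x^t$ and $g^t$ equal*
$$\rho^{t-t_0}\big(g^{t_0}+O(\delta^4)\big)+O\Big(\eta\sum_{t_0<t'\le t}\rho^{t-t'}\big(|\hat\psi^{t'}|+|\psi^{t'}|\big)\Big).$$
2. *Suppose $\hat\psi^t=\psi^{t-1}$. Then there is a sequence with $\bar x^t=\rho\bar x^{t-1}+\eta'\psi^t$, where $\eta'\in[\eta/2,\eta]$ depends only on $\eta$ and $\lambda$. It satisfies $x^t-\bar x^t=O(\delta^4\rho^t)$ whenever $|\psi^{t'}|\le\rho^{t'}$ for $t_0\le t'\le t$.*

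*Proof.* Write $\kappa=\kappa_\lambda$, and let $\pi^t=g^t+(\kappa-1)x^t$ and $\nu^t=g^t-\kappa x^t$. Substitution gives
$$\begin{aligned}\pi^t&=\rho\pi^{t-1}+\eta\big(\psi^t-(1-\rho)\hat\psi^t\big),\\ \nu^t&=(1-\kappa-\lambda\eta)\nu^{t-1}+\eta\big(\psi^t-(\kappa+\lambda\eta)\hat\psi^t\big).\end{aligned}$$
Here $|1-\kappa-\lambda\eta|\le\rho/2$, $\nu^{t_0}=O(\delta^4)$ and $x^t=(\pi^t-\nu^t)/(2\kappa-1)$. Unrolling the two recursions proves part 1.

For part 2, take
$$\bar x^t=\frac{\pi^t-\eta(1/\rho-1)\psi^t}{2\kappa-1},\qquad\eta'=\frac{\eta(2-1/\rho)}{2\kappa-1}.$$
The recursion for $\bar x^t$ follows from that for $\pi^t$. The error bound follows from that for $\nu^t$, since $\rho^{t_0}=e^{-\lambda}+O(\eta)$. ∎

### D.3 The Simulation

From round $t_0$ on, consider the *relaxed dynamics*, in which the simplex is replaced by
$$\Big\{x:\ \sum_ax(a)=1,\quad x(s)=x(w)=0,\quad x(h)\ge0,\quad x(y_i)\ge0\text{ for all }i\Big\}.$$
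Lemma D.4 will show that it agrees with OMD for as long as we need.

A relaxed half-step starts from $g=g^{t-1}$ and reads payoffs at $x\in\{x^{t-1},x^t\}$. For some scalar $\mu$, its result on the reservoir and the cells is
$$x^+(a)=g(a)+\eta\big(P_a(x)-\xi(x)-\mu\big).$$
On $h$ and the gates, it is the positive part of the same expression. Conservation of mass and the definition of $\xi$ give
$$(n+32)\eta\mu=\sum_i\big(x^+(y_i)-g(y_i)+2\eta x(y_i)\big)+x^+(h)-g(h)-\frac\eta n\sum_jV_j(x).\tag{8}$$

Let $H_j=x(f_j)+2F_j$. From $g$ to $x^+$, the functions $F_j,Z_j,H_j$ change by $\eta$ times the following quantities, evaluated at $x$:
$$\begin{aligned}F_j:&\quad-2F_j+V_j/n+2\mu,\\ Z_j:&\quad-2Z_j+V_j/n,\\ H_j:&\quad-H_j+[j=u]\delta'x(h)+V_j/n+\xi+3\mu.\end{aligned}\tag{9}$$

**Lemma D.3.** *In round $t>t_0$ of the relaxed dynamics, both half-steps satisfy*
$$\mu=O(\delta\rho_2^t),\quad V_j(x)=O(\delta\rho_2^t),\quad x^+(y_i)=O\big(\delta(1+\eta t)\rho_2^t\big),\quad x^+(h)-g(h)=O(\eta\delta\rho_2^t).$$
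*If $\mathcal M$ has not halted after $k$ steps, then $g^t(h)=0$ for $t_0\le t\le t_0+8^k$. If $\mathcal M$ halts, then $g^t(h)$ is eventually strictly increasing.*

*Proof.* Write $\rho=\rho_2$ and $\kappa=\kappa_2$. Rescale the gates by
$$X_i^t=\frac{x^t(y_i)}{\delta\rho^t},\qquad G_i^t=\frac{g^t(y_i)}{\kappa\delta\rho^t}.$$
Apply Lemma D.2(2) to $Z_j$, and let $\bar z_j^t$ be the resulting sequence divided by $\delta\rho^t$. Then
$$\bar z_j^{t_0}=z_j^0+O(\delta^3),\qquad\bar z_j^t=\bar z_j^{t-1}+\frac{\eta'}n\cdot\frac{V_j(x^t)}{\delta\rho^t}.\tag{10}$$
Since $V_u=0$, we always have $Z_u(x^t)/(\delta\rho^t)=1+O(\delta^3)$. Moreover,
$$Z_j(x^t)/(\delta\rho^t)=\bar z_j^t+O(\delta^3)\tag{11}$$
provided that all speed gates have had $X_i\le2$ in rounds $t_0,\dots,t$.

Fix tolerances $E_i\in(0,1/8]$ such that errors of $E_{i'}$ in the earlier gates change $I_i$ by at most $E_i/4$. For example, take $E_i=C^{i-K}/8$ with a large constant $C$. Let $\bar I_i^t=\bar I_i(\bar z^t)$. We claim that for all $t\ge t_0$,
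$$[\bar I_i^t-E_i]_+\le G_i^t\le[\bar I_i^t+E_i]_+,\qquad|X_i^t-G_i^t|\le4\eta+C_0\delta^3,\qquad X_i^t=0\text{ if }\bar I_i^t\le-1.\tag{12}$$
Here $C_0$ is a constant for which Lemma D.1 and (3) give (12) at $t_0$. Note that (12) implies $X_i^t\le2$ for the speed gates and the output gate. Assume (12) through round $t-1$, and write $G=G^{t-1}$ and $\bar I=\bar I^{t-1}$.

*One half-step.* Suppose the half-step reads $x=x^{t'}$, where $t'\in\{t-1,t\}$. Let $X_i$, $I_i$ and $M$ denote $x(y_i)$, $I_i(x)$ and $\mu$ divided by $\delta\rho^{t'}$. Assume for now that:

$(*)$ The rescaled $Z_j(x)$ are within $O(\delta^3)$ of $\bar z_j^{t-1}$. Also $|X_i-G_i|\le4\eta+C_0\delta^3$, and $X_i=0$ if $\bar I_i\le-1$.

The identities $\kappa=\rho+2\eta$ and $1/\rho=1+2\eta/\kappa$ show that the rescaled result is
$$X_i^+=\big[G_i+\omega\big(2(G_i-X_i)+\delta(I_i-X_i)-M\big)\big]_+.$$
In the first half-step, $X^+=X^t$ and $\omega=\eta/\rho$. In the second, $X^+=G^t$ and $\omega=\eta/\kappa$.

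By (12) and $(*)$, we have $|I_i-\bar I_i|\le E_i/4+O(\delta^3)$. If $\bar I_i\le-1$, then $G_i=X_i=0$ and $I_i<0$, so $0\le X_i^+\le\omega|M|$. Otherwise $|I_i-X_i|\le2$. In both cases,
$$|X_i^+-G_i|\le\omega\big(O(\delta)+|M|\big).$$

Divide (8) by $\eta\delta\rho^{t'}$. The term of gate $i$ becomes $(X_i^+-G_i)/\omega-2(G_i-X_i)$. The remaining terms have total size at most $O(1)+|M|$. Hence $(n+32)|M|\le O(1)(1+|M|)$, and so $M=O(\delta^4)$. We conclude that
$$X_i^+=\big[(1-\delta\omega)G_i+\delta\omega(\bar I_i+\chi_i)\big]_+\ \text{ with }|\chi_i|\le E_i/2,\qquad|X_i^+-G_i|\le\eta.\tag{13}$$
In particular, $X_i^+=0$ if $\bar I_i\le-E_i$.

*Completing the induction.* The first half-step satisfies $(*)$ by the induction hypothesis and (11). By (13), the speed gates then have $X_i^t\le2$. So (11) holds in round $t$, and (10) gives $\bar z^t-\bar z^{t-1}=O(\eta\delta^4)$. Together with (13), this gives $(*)$ for the second half-step. All constants are independent of $t$.

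The network is Lipschitz, so $|\bar I_i^t-\bar I_i|=O(\eta\delta^4)\le\delta\omega E_i/2$. The last two assertions of (12) now follow from (13). For the first assertion, (13) gives
$$G_i^t\ge[\bar I_i-E_i+\delta\omega E_i/2]_+\ge[\bar I_i^t-E_i]_+.$$
If $\bar I_i\le-E_i$, then $G_i^t=0$. Otherwise
$$G_i^t\le[\bar I_i+E_i-\delta\omega E_i/2]_+\le[\bar I_i^t+E_i]_+.$$
This proves (12). The stated bounds on $\mu$, $V_j$ and the gates follow, since $\bar z^t=O(1+\eta t)$.

*The registers form a run.* Place $\bar z^t$ at time $(t-t_0)\eta'/n$ and interpolate linearly. On the segment ending at $\bar z^t$, the clock has slope $1+O(\delta^3)$. Any other register has slope $c_jX^t_{i(j)}\in[0,2c_j]$.

If $D_j\ge1$ somewhere on the segment, then $D_j(\bar z^{t-1})\ge1/2$. Thus $\bar I^{t-1}_{i(j)}=1$ and $X^t_{i(j)}\ge3/4$. If $D_j\le-1$ somewhere on the segment, then $\bar I^{t-1}_{i(j)}\le-1$ and $X^t_{i(j)}=0$. So the curve is a run.

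*The action $h$.* Each half-step gives
$$x^+(h)=\big[g(h)+\eta\delta^2\rho^{t'}\big(2X^{t'}_{\rm out}-1+O(\delta^3)\big)\big]_+.$$
By (12), $X_{\rm out}^{t'}=0$ when the flag is at most 1, and $X_{\rm out}^{t'}\ge3/4$ when it is at least 3. Since $\eta'/n\le1$, Lemma 6.2 gives the remaining claims. ∎

### D.4 Returning to the Simplex

Let $a_t=\theta\rho_1^t$. Let $t_1\le\infty$ be the first $t\ge t_0$ at which the relaxed dynamics has $g^t(h)\ge5a_t$.

**Lemma D.4.** *For finite $t\in[t_0,t_1]$, the relaxed dynamics agrees with OMD. For $x\in\{x^t,g^t\}$ we have $x(h)\le6a_t$ and, up to errors $O(\delta)a_t$,*
$$x(y_i)=0,\qquad x(f_j)=2a_t-2\theta\rho_2^t,\qquad\sigma_j=2a_t-\theta\rho_2^t.$$
*The last two right sides lie in $[a_t,2a_t]$.*

*Proof.* We first prove the estimates for the relaxed dynamics. Since $\rho_2/\rho_1\le e^{-0.9\eta}$, for $t\ge t_0$ we have
$$\rho_2^t\le\rho_1^t/2,\qquad(1+\eta t)\rho_2^t=O(\rho_1^te^{-\eta t/2}),\qquad a_t\le0.4\theta.$$
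Lemma D.3 and the definition of $t_1$ give the bounds on $x(y_i)$ and $x(h)$. Summing the changes of $h$ also gives
$$x^{t'}(h)\le6a_t+O(\delta\rho_2^{t'})\quad\text{for }t_0\le t'\le t.$$

Apply Lemma D.2(1) to $F_j$ in (9), with the initial values from Lemma D.1. This yields
$$F_j=\rho_2^t\big(\theta+O(\delta)(1+\eta t)\big),\qquad\text{and hence}\qquad\xi=O\big(\delta(1+\eta t)\rho_2^t\big).$$
The forcing of $H_j$ in a round $t'\le t$ is therefore $O(\delta)(a_t+\rho_1^{t'}e^{-\eta t'/2})$. Lemma D.2(1) with $\lambda=1$ gives $H_j=2a_t+O(\delta)a_t$. The estimates follow from $x(f_j)=H_j-2F_j$ and $\sigma_j=H_j-F_j$.

These estimates show that all cell and reservoir coordinates are positive. By (7), at $x^t$ we have
$$\Phi_s\le-0.28a_t+O(\delta)a_t,\qquad\Phi_w\le-10a_t+O(\delta)a_t,$$
while $\xi+\mu=O(\delta)a_t$. So in every half-step through round $t_1$, we have $\Phi_a-\xi-\mu<0$ for $a\in\{s,w\}$. The relaxed result thus satisfies the optimality conditions for projection onto the simplex. By induction, the two dynamics agree. ∎

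## E Proofs of the Lower Bounds

**Proof of Theorem 5.1.** Lemma 6.3 gives the properties of the game. The reservoir has mass at least $0.9$ under $p$ and mass 0 under $q$, so $\|p-q\|_1\ge1$.

(a) With the rescaled learning rate, the claimed bound is $4e^{-\eta t/2}$. For $t\le t_0$ this exceeds 2, and there is nothing to prove. By Lemma D.3, $t_1>t_0+8^k$. For $t_0<t\le8^k$, Lemma D.4 gives
$$\|x^t-p\|_1\le2\big(64+6+O(\delta)\big)a_t\le\rho_1^t\le e^{-\eta t/2}.$$

(b) By Lemma D.3, the relaxed $g^t(h)$ is eventually positive and increasing. Since $a_t\to0$, the time $t_1$ is finite. Put $a=a_{t_1}\le0.002$ and $\zeta=g^{t_1}-p$.

By Lemma D.4, the 32 cell coordinates of $\zeta$ have size at most $(2+O(\delta))a$, and $\zeta(b_j)<0$. Also $\zeta(h)\in[5a,6a]$, the gate coordinates are $O(\delta)a$, and each reservoir coordinate is $O(a/n)$. Therefore
$$\langle p,\zeta\rangle\le O(\delta)a,\qquad\langle q,\zeta\rangle\ge(1-O(\delta))a,\qquad\|\zeta\|^2\le165a^2\le a/3.$$
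Lemmas D.3 and D.4 also give $\|g^{t_1}-x^{t_1}\|=O(\delta)a$.

By (6), Lemma 4.1 applies with unit weights and the profile $(q,q)$. Its potential satisfies
$$\tfrac12\Theta_{t_1}-\|p-q\|^2=2\langle p-q,\zeta\rangle+\|\zeta\|^2+\tfrac14\|g^{t_1}-x^{t_1}\|^2\le-a<0.$$
If $x^t\to p$, then $\frac12\Theta_t\to\|p-q\|^2$. This is impossible because $\Theta_t$ is non-increasing. By Lemma 4.1 the iterates converge to one of the two equilibria, so $x^t\to q$. ∎

**Proof of Corollary 5.2.** Undecidability of the limit follows directly from Theorem 5.1. The iterates are rational and can be computed exactly. It therefore suffices to show that, for a number $T$ with either property, the reservoir mass of $x^T$ exceeds $1/2$ exactly when the limit is $p$. For the first property this is immediate.

For the second property, let $x$ have reservoir mass in $[1/4,1/2]$, and let $\lambda$ be its total mass on $s$ and the active actions. Consider deviations from $(x,x)$ in the game $A$. By Appendix C, deviating to $q$ gains
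$$\tfrac12x^\top Sx\ge\frac\theta2\cdot\frac\lambda4=\frac\lambda{1600}.$$
Row $w$ of $A$ is at least $0.9$ on $h$ and the $b_j$, at least $-0.1$ on the reservoir, and at least $-6$ elsewhere. Since $x^\top Ax\le0$, deviating to $w$ gains at least
$$0.9(\tfrac12-\lambda)-0.05-6\lambda\ge0.4-7\lambda.$$
One of the two gains is at least $1/32000$. Hence $(x,x)$ is not a $10^{-6}$-approximate equilibrium of $B=A/8$.

Finally, non-expansiveness gives $\|x^{t+1}-x^t\|\le18\eta\sqrt d=O(\delta^2)$. Only $O(1)$ actions lie outside the reservoir, so the reservoir mass changes by less than $1/4$ per round. From round $T$ on it avoids $[1/4,1/2]$, and therefore stays on one side of this interval. That side determines the limit. ∎
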